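# Partitioning estimation of local variance under covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the local variance function of a bounded survival time from an i.i.d. right censored sample with covariates in $[0,1]^d$. Censoring is conditionally independent. Its hazard, relative to an unknown finite continuous baseline, is bounded and Hölder continuous in the covariate. The regression function, the local variance and the hazard have known Hölder exponents $\alpha,\beta,\gamma\in(0,1]$, and the design is arbitrary. A partitioning estimator based on close pairs and on tuning-free censoring weights has $L_1$ risk $O(n^{-\rho})$, where
$$\rho=\min\Big\{s,\frac{4\alpha s}{2\alpha+ds}\Big\},\qquad s=\min\Big\{\frac{\beta}{2\beta+d},\frac\gamma d\Big\}.$$
This rate is minimax up to a constant if $\gamma\ge d\beta/(2\beta+d)$, and up to a power of $\log n$ otherwise. We also determine the minimax exponent for bounded design densities. It is larger exactly when $2\alpha<\gamma<d\beta/(2\beta+d)$. For independent censoring, we improve a rate of Ferrario to the optimal one.

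**Keywords:** local variance, covariate-dependent censoring, partitioning estimation, rate of convergence, minimax lower bound.

**AMS Subject classification:** 62G05, 62G08, 62G20, 62N01, 62C20.

## 1 Introduction

Consider a survival time $Y$, a censoring time $C$ and a $d$-dimensional covariate $X$ with distribution $\mu$. Of $n$ independent copies $(X_i,Y_i,C_i)$ of this triple one observes only
$$X_i,\qquad T_i=\min\{Y_i,C_i\},\qquad \delta_i=1_{\{Y_i\le C_i\}}.$$
With the regression function $m(x)=\mathbf E\{Y|X=x\}$, the local variance is
$$\sigma^2(x)=\mathbf E\{(Y-m(X))^2|X=x\}.$$
We ask how fast $\sigma^2$ can be estimated in $L_1(\mu)$ when $X$ and $Y$ are bounded and $m$ and $\sigma^2$ have Hölder exponents $\alpha,\beta\in(0,1]$.

Ferrario [7, Theorem 5.1] combined first and second nearest neighbors with Kaplan–Meier weights. She assumed that $C$ is independent of $(X,Y)$, is continuously distributed and exceeds the bound on $Y$ with positive probability. With a further condition at the endpoint of $Y$, and without requiring a density of $\mu$, she obtained the rate
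$$O_P\Big(\Big(\frac{\log n}{n}\Big)^{1/6}+n^{-2\alpha/d}+n^{-\beta/(2\beta+d)}\Big).\tag{1}$$

For uncensored data, Robins et al. [12] observed that a constant variance can be estimated faster than $n^{-2\alpha/d}$, when $\alpha$ is small, by using only unusually close pairs of covariates. Shen et al. [13] found the minimax rate for variance functions when $d=1$ and $\mu$ has a regular density. Constant variances with $\alpha>1$ are treated in the recent papers [2] and [5]. When censoring depends on $X$, the usual tool is Beran's local Kaplan–Meier estimator [3]. It requires smoothness in $x$ of the whole conditional law of $Y$; see [14] for scale functionals.

We keep the smoothness assumptions of [7], which concern two conditional moments only, and we let the censoring hazard depend on $x$ with Hölder exponent $\gamma\in(0,1]$. Put
$$s_\beta=\frac{\beta}{2\beta+d},\qquad s_\gamma=\frac\gamma d,\qquad \rho(s)=\min\Big\{s,\frac{4\alpha s}{2\alpha+ds}\Big\}.$$
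The function $\rho$ is strictly increasing, and $\rho(s)=s$ exactly when $s\le2\alpha/d$. Under assumptions (B1)–(B3) of Section 2, Theorems 5.1 and 6.1 give the following minimax rates.

| Censoring | Design | Rate |
|---|---|---|
| independent | arbitrary | $n^{-\rho(s_\beta)}$ |
| covariate-dependent | arbitrary | $n^{-\rho(s_\beta)}+n^{-\rho(s_\gamma)}$ |
| covariate-dependent | bounded density | $n^{-\rho(s_\beta)}+n^{-s_\gamma}$ |

The upper bounds hold in expectation and contain no logarithms. The lower bounds match the term $n^{-\rho(s_\beta)}$ up to a constant. They match the terms containing $\gamma$ up to a power of $\log n$, and we do not close this gap.

The first row is polynomially faster than (1) unless $s_\beta\le\min\{1/6,2\alpha/d\}$, in which case the two agree. For $d=1$ it is the uncensored rate of [13].

The second row is the main result. Dependence of the censoring on the covariate leaves the rate unchanged if and only if $\gamma\ge d\beta/(2\beta+d)$. In particular, a Lipschitz hazard never affects the rate. Below this threshold, the costs of a rough mean and of a rough hazard need not simply add. For $2\alpha<\gamma<d\beta/(2\beta+d)$ the rate is, up to logarithms,
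$$n^{-\frac{4\alpha\gamma}{d(2\alpha+\gamma)}},$$
which is polynomially slower than both the uncensored rate and $n^{-\gamma/d}$. By the third row, this interaction disappears when the design density is bounded.

Section 2 fixes the assumptions. The censoring weights are constructed in Section 3 and the estimator in Section 4. Section 5 proves the rates of convergence, and Section 6 the lower bounds.

## 2 Definitions and Assumptions

Fix $\alpha,\beta,\gamma\in(0,1]$, positive constants $L,\kappa,\Gamma,\Lambda$, and $D\ge0$.

**(B1)** $X\in[0,1]^d$, $0\le Y\le L$, and $Y$ and $C$ are conditionally independent given $X$.

**(B2)** There are an atomless measure $H$ on $[0,L]$ of mass at most $\kappa$ and a measurable function $\lambda$ with values in $[0,1]$ such that, for $t\in[0,L]$ and $x,z\in[0,1]^d$,
$$\mathbf P\{C>t|X=x\}=\exp\Big(-\int_0^t\lambda(t'|x)H(dt')\Big),\qquad|\lambda(t|x)-\lambda(t|z)|\le D\|x-z\|^\gamma.$$

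**(B3)** There are versions of $m$ and $\sigma^2$ such that, on $[0,1]^d$,
$$|m(x)-m(z)|\le\Gamma\|x-z\|^\alpha,\qquad|\sigma^2(x)-\sigma^2(z)|\le\Lambda\|x-z\|^\beta.$$

Both $H$ and $\lambda$ are unknown. Suppose, as in [7], that $C$ is independent of $(X,Y)$ and has a continuous survival function $G$ with $G(L)>0$. Then (B2) holds with $H[0,t]=-\log G(t)$, $\lambda\equiv1$ and $D=0$. Boundedness of $X$ is also used in the proofs of [7]. The endpoint condition (A3) of that paper is not needed here.

Let $\mathcal D$ be the class of distributions of $(X,Y,C)$ satisfying (B1)–(B3). For $B>1$, let $\mathcal D_B$ be the subclass in which $\mu$ has a Lebesgue density bounded by $B$. The minimax risk is
$$R_n(\mathcal D)=\inf_{\hat\sigma^2}\sup_{\mathcal D}\mathbf E\int|\hat\sigma^2(x)-\sigma^2(x)|\mu(dx),$$
and $R_n(\mathcal D_B)$ is defined likewise. The letters $c,c_1,c_2$ denote positive constants that depend only on $d$ and the parameters of the class. The value of $c$ may change from line to line.

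A *dyadic cube* of side $2^{-l}$ is a product of intervals $[i2^{-l},(i+1)2^{-l})\subset[0,1]$, where the last interval is taken closed. Fix an order of the $2^d$ children of every dyadic cube, and compare two distinct points at the first level at which they lie in different cubes. In the resulting total order of $[0,1]^d$, every dyadic cube is an interval. We write $j\prec i$ if $X_j$ precedes $X_i$, breaking ties by the indices.

Finally, let $n_0=\lfloor n/2\rfloor$. We call $\{1,\dots,n_0\}$ and $\{n_0+1,\dots,2n_0\}$ the two *halves* of the sample. The $\sigma$-field generated by all $(X_i,Y_i)$ is denoted by $\mathcal G$.

## 3 Censoring Weights via Neighbors at Risk

The weights are computed separately in each half. Whenever an individual is censored, the next individual still at risk has its weight doubled. Formally, let $K_i$ be the number of indices $j$ in the half of $i$ such that $\delta_j=0$ and $i$ is the first index of that half with $j\prec i$ and $T_i>T_j$. Set
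$$W_i=\delta_i2^{K_i}.\tag{2}$$

The motivation is the identity $\mathbf E2^K=1/G(t)$ for a Poisson variable $K$ with mean $-\log G(t)$. Passing weight to individuals at risk goes back to Efron's redistribution to the right [6]. Versions that use covariates appear in [10] and, with nearest neighbors, in [8]. The multiplicative rule (2) is chosen because it produces orthogonal martingales.

Let $p_i(t)$ be the last index $j\prec i$ in the half of $i$ with $T_j\ge t$. Put $\lambda_i(t)=\lambda(t|X_i)$. Let $\lambda_i^*(t)=\lambda_{p_i(t)}(t)$ if $p_i(t)$ exists, and $\lambda_i^*(t)=0$ otherwise. For a subset $I$ of one half define
$$\Delta_i(t)=1_{\{T_i\ge t\}}\big(\lambda_i^*(t)-\lambda_i(t)\big),\qquad S(I)=\int_0^L\sum_{i\in I}\Delta_i(t)^2H(dt).$$

The first lemma is a form of the familiar bound for tours along a space-filling curve (cf. [11]).

**Lemma 3.1** *Assume (B2) with $2\gamma<d$. If all $X_i$, $i\in I$, lie in a dyadic cube $A$ of side $h$, then*
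$$S(I)\le c\big(1+D^2h^{2\gamma}|I|^{1-2\gamma/d}\big).$$

**Proof** Fix $t$, and let $i_1\prec i_2\prec\cdots$ be the members of $I$ with $T_i\ge t$. The first contributes at most 1 to $\sum_{i\in I}\Delta_i(t)^2$.

For $r\ge2$ we have $i_{r-1}\preceq p_{i_r}(t)\prec i_r$. Hence the pairs $(X_{p_{i_r}(t)},X_{i_r})$ lie in $A$ and follow one another in the order. Since dyadic cubes are intervals, at most $\min\{|I|,2^{ld}\}$ of these pairs are separated by the subcubes of side $h2^{-l}$. A pair first separated at that level has distance at most $\sqrt d\,h2^{1-l}$. Therefore
$$\sum_{i\in I}\Delta_i(t)^2\le1+cD^2h^{2\gamma}\sum_{l\ge1}2^{-2\gamma l}\min\{|I|,2^{ld}\}\le1+cD^2h^{2\gamma}|I|^{1-2\gamma/d}.$$
Integrate with respect to $H$. ∎

**Lemma 3.2** *Assume (B1) and (B2). Then $\mathbf E\{W_i^2|\mathcal G\}\le e^{3\kappa}$. Moreover, let $I$ be a $\mathcal G$-measurable subset of one half. Suppose that, given $\mathcal G$, the vector $(a_i)_{i\in I}$ is independent of the censoring times of that half and $\mathbf E\{a_i^2|\mathcal G\}\le1$. Then*
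$$\mathbf E\Big\{\Big|\sum_{i\in I}a_i(W_i-1)\Big|\;\Big|\,\mathcal G\Big\}\le c\sqrt{|I|}\Big(1+\sqrt{\mathbf E\{S(I)|\mathcal G\}}\Big).$$

**Proof** All expectations in this proof are conditional on $\mathcal G$. The $C_i$ are then independent and have no atoms in $[0,L]$. So almost surely no $C_j\le L$ coincides with another $C_i$ or with any $Y_i$.

Consider the counting processes
$$Z_i(t)=1_{\{T_i\le t,\ \delta_i=0\}},\qquad K_i(t)=\sum_j\int_0^t1_{\{T_i\ge t',\ p_i(t')=j\}}\,dZ_j(t')$$
in the filtration generated by $\mathcal G$ and the $Z_j$. The indicators $1_{\{T_i\ge t\}}=1_{\{Y_i\ge t\}}(1-Z_i(t-))$ are predictable, and hence so is $p_i(t)$. With respect to $H$, the process $Z_i$ has intensity $1_{\{T_i\ge t\}}\lambda_i(t)$, and $K_i(\cdot)$ has intensity $1_{\{T_i\ge t\}}\lambda_i^*(t)$. Both intensities are at most 1, and $K_i(L)=K_i$ almost surely. Thus
$$\mathbf E4^{K_i(t)}\le1+3\int_0^t\mathbf E4^{K_i(t')}H(dt'),$$
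and Gronwall's inequality gives $\mathbf EW_i^2\le\mathbf E4^{K_i}\le e^{3\kappa}$.

The process $W_i(t)=(1-Z_i(t))2^{K_i(t)}$ starts at 1, ends at $W_i$, and satisfies $dW_i(t)=W_i(t-)(dK_i(t)-dZ_i(t))$. Hence
$$W_i-1=M_i^+-M_i^-+\int_0^LW_i(t-)\Delta_i(t)H(dt),\tag{3}$$
where $M_i^+$ and $M_i^-$ are the integrals of $W_i(t-)$ against the compensated versions of $K_i(\cdot)$ and $Z_i$.

Counting processes with continuous compensators and no common jumps give orthogonal martingales, whose predictable variations are the compensators [1, Chapter II]. The $Z_i$ have no common jumps. Neither do the $K_i(\cdot)$, because each censoring doubles at most one weight. So each of the families $(M_i^+)$ and $(M_i^-)$ is orthogonal, with second moments at most $\kappa e^{3\kappa}$. Since $(a_i)$ is independent of these families,
$$\mathbf E\Big(\sum_{i\in I}a_iM_i^\pm\Big)^2\le\kappa e^{3\kappa}|I|.$$

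By the Cauchy–Schwarz inequality, the integrals in (3) contribute at most
$$\Big(\sum_{i\in I}a_i^24^{K_i}\Big)^{1/2}\big(\kappa S(I)\big)^{1/2}.$$
The expectation of this product is at most $(e^{3\kappa}|I|)^{1/2}(\kappa\,\mathbf ES(I))^{1/2}$. ∎

The lemma holds conditionally on all survival times. This is why no smoothness of their conditional law is needed.

## 4 Censored Partitioning Estimation via Close Pairs

The estimator has one parameter $k\in[1,n]$. Let $h$ and $\varepsilon$ be the largest integer powers of 2 such that
$$h\le k^{-1/(2\beta+d)},\qquad\varepsilon\le(k/n^2)^{1/d}.$$
Then $\varepsilon\le h\le1$. We call the dyadic cubes of side $h$ *cells*, and those of side $\varepsilon$ *small cubes*.

Following the idea of [12], we compare responses only within small cubes. In each small cube, match the observations of the first half one to one with those of the second half, in the order of their indices, until one half is exhausted. Let $\mathcal M_A$ be the set of matched pairs $(i,j)$ in the cell $A$, and let $N_A=|\mathcal M_A|$. Define
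$$\sigma_n^2(x)=\frac1{2N_A}\sum_{(i,j)\in\mathcal M_A}W_iW_j(T_i-T_j)^2,\qquad x\in A,\tag{4}$$
with $\sigma_n^2(x)=0$ if $N_A=0$.

Every design supplies enough pairs, in the following sense.

**Lemma 4.1** *Let $n\ge2$ and $\pi_A=\mathbf E(N_A+1)^{-1}$. For every $\mu$ on $[0,1]^d$,*
$$\sum_A\mu(A)^2\pi_A\le\frac ck,\qquad\sum_A\mu(A)\sqrt{\pi_A}\le\frac c{\sqrt{kh^d}}.$$

**Proof** The two halves put independent binomial numbers $\xi,\xi'$ of points into a small cube $Q$, each with mean $x_Q=n_0\mu(Q)$. Let $\tilde\xi,\tilde\xi'$ be the corresponding binomials with $n_0-1$ trials. With $0/0=0$, size biasing and Jensen's inequality give
$$\mathbf E\min\{\xi,\xi'\}\ge\mathbf E\frac{\xi\xi'}{\xi+\xi'}=x_Q^2\,\mathbf E\frac1{2+\tilde\xi+\tilde\xi'}\ge\frac{x_Q^2}{2(1+x_Q)}.$$
The last expression is convex in $x_Q$. Summing over the $(h/\varepsilon)^d$ small cubes of $A$ yields
$$\mathbf EN_A\ge\frac{n_0^2\mu(A)^2}{2\big((h/\varepsilon)^d+n_0\mu(A)\big)}.$$

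Let $N_A^{(i)}$ be the number of pairs in $A$ when observation $i$ is deleted. Then $N_A-N_A^{(i)}\in\{0,1\}$, and the difference vanishes unless $i$ is one of the $2N_A$ matched indices. The Efron–Stein inequality [4, Theorem 3.1] gives
$$\mathbf{Var}\,N_A\le\sum_i\mathbf E\big(N_A-N_A^{(i)}\big)^2\le2\mathbf EN_A.$$
For $\mu(A)>0$, Chebyshev's inequality now shows
$$\pi_A\le\frac2{\mathbf EN_A}+\mathbf P\{N_A<\mathbf EN_A/2\}\le\frac{10}{\mathbf EN_A}.$$
Therefore $\sum_A\mu(A)^2\pi_A\le20(\varepsilon^{-d}n_0^{-2}+n_0^{-1})\le c/k$. The second bound follows by the Cauchy–Schwarz inequality, since there are $h^{-d}$ cells. ∎

## 5 Rate of Convergence

For $s>0$ put $k(s)=n^{\rho(s)/s}\in[1,n]$. Direct substitution shows that
$$\big(k(s)/n^2\big)^{2\alpha/d}\le k(s)^{-s}=n^{-\rho(s)},\quad\text{with equality if }s\ge2\alpha/d.\tag{5}$$

**Theorem 5.1** *Assume (B1)–(B3), let $n\ge2$, and write $\mathcal E_n=\mathbf E\int|\sigma_n^2(x)-\sigma^2(x)|\mu(dx)$ for the estimator (4).*

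*(i) If $D=0$ and $k=k(s_\beta)$, then $\mathcal E_n\le c\,n^{-\rho(s_\beta)}$.*

*(ii) If $k=k(\min\{s_\beta,s_\gamma\})$, then $\mathcal E_n\le c\,\big(n^{-\rho(s_\beta)}+n^{-\rho(s_\gamma)}\big)$.*

*(iii) If $\mu$ has a density bounded by $B$ and $k=k(s_\beta)$, then $\mathcal E_n\le c\,\big(n^{-\rho(s_\beta)}+n^{-s_\gamma}\big)$.*

In (i) and (iii) the estimator does not depend on $\gamma$.

**Proof** If $\gamma>d/3$, replace $\gamma$ by $d/3$ and $D$ by $\sqrt d\,D$. Since $s_\beta\le1/3$, this changes neither $k$ nor the order of the asserted bounds. So we may assume $2\gamma<d$.

Put $q_{ij}=(Y_i-Y_j)^2/2\le L^2/2$. Because $W_i=0$ unless $T_i=Y_i$, we have, for $x\in A$ and $N_A\ge1$,
$$\sigma_n^2(x)=\frac1{N_A}\sum_{\mathcal M_A}q_{ij}+\frac1{N_A}\sum_{\mathcal M_A}q_{ij}W_j(W_i-1)+\frac1{N_A}\sum_{\mathcal M_A}q_{ij}(W_j-1).\tag{6}$$

The matching depends only on the covariates. Given the covariates, the $q_{ij}$ in (6) are independent, with means
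$$\tfrac12\big(\sigma^2(X_i)+\sigma^2(X_j)\big)+\tfrac12\big(m(X_i)-m(X_j)\big)^2.$$
So the conditional mean absolute distance of the first average from $\sigma^2(x)$ is at most $c(h^\beta+\varepsilon^{2\alpha}+N_A^{-1/2})$.

Lemma 3.2 applies to the other two sums, after their coefficients are divided by a constant. Indeed, given $\mathcal G$, the weights $W_j$ depend only on the censoring times of the second half and have bounded second moments.

Let $I_A$ and $I_A'$ be the matched indices of the two halves in $A$, and put $S_A=S(I_A)+S(I_A')$. On $\{N_A=0\}$ the error is at most $L^2$. Altogether,
$$\mathcal E_n\le c\Big(h^\beta+\varepsilon^{2\alpha}+\sum_A\mu(A)\sqrt{\pi_A}+V_n\Big),\qquad V_n=\sum_A\mu(A)\,\mathbf E\sqrt{\frac{\mathbf E\{S_A|\mathcal G\}}{N_A+1}}.$$
By Lemma 4.1 and the choice of $h$ and $\varepsilon$,
$$\mathcal E_n\le c\big(k^{-s_\beta}+(k/n^2)^{2\alpha/d}+V_n\big).\tag{7}$$

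For arbitrary $\mu$, Lemma 3.1 gives $S_A\le c(1+D^2h^{2\gamma}N_A^{1-2\gamma/d})$. By Jensen's inequality and Lemma 4.1,
$$V_n\le c\sum_A\mu(A)\sqrt{\pi_A}+cDh^\gamma\Big(\sum_A\mu(A)\sqrt{\pi_A}\Big)^{2\gamma/d}\le c\big(k^{-s_\beta}+Dk^{-s_\gamma}\big).$$
Together with (5) and (7), this proves (i) and (ii).

Now let the density be bounded by $B$. An index $i$ can be matched only if the other half has a point in the small cube of $X_i$. Given the half containing $i$, this has probability at most $nB\varepsilon^d\le Bk/n$. The function $\Delta_i$ is determined by the half containing $i$. So Lemma 3.1, applied to a whole half and the unit cube, gives
$$\sum_A\mathbf ES_A\le c\,\frac kn\big(1+D^2n^{1-2\gamma/d}\big).$$
The Cauchy–Schwarz inequality and Lemma 4.1 yield
$$V_n\le\Big(\sum_A\mu(A)^2\pi_A\Big)^{1/2}\Big(\sum_A\mathbf ES_A\Big)^{1/2}\le c\big(n^{-1/2}+Dn^{-s_\gamma}\big).$$
With (5) and (7), this proves (iii). ∎

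## 6 Lower Bounds for the Rate of Convergence

**Theorem 6.1** *Let $B>1$. For all sufficiently large $n$:*

*(i) For every $D\ge0$, $\ R_n(\mathcal D)\ge R_n(\mathcal D_B)\ge c\,n^{-\rho(s_\beta)}$.*

*(ii) If $D>0$, then $R_n(\mathcal D)\ge c\,n^{-\rho(s_\gamma)}(\log n)^{-10}$.*

*(iii) If $D>0$, then $R_n(\mathcal D_B)\ge c\,n^{-s_\gamma}(\log n)^{-6}$.*

Part (i) adapts the construction of [13] to bounded responses in $d$ dimensions. Parts (ii) and (iii) use Le Cam's comparison of convex hulls, with a duality between mixtures and polynomial inequalities in the spirit of [9] and [15]. Priors that also vary the design are used, without censoring, in [2].

Before proving the theorem we set up the construction and establish two lemmas. By rescaling time we may take $L=2$, and we may restrict attention to estimators with values in $[0,1]$.

**Blocks and sites.** The *core* of a cube is the concentric cube whose side is smaller by the factor $B^{-1/(2d)}$. Given integers $b,l\ge1$, divide $[0,1]^d$ into $b^d$ equal cubes, called *blocks*. Divide the core of each block into $M=l^d$ equal cubes, and call their cores *sites*. The sites have total volume $1/B$.

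We specify a distribution by giving each site $a$ a mass $f_a>0$ and a law of $Y$, and each block a censoring hazard. The covariate falls in site $a$ with probability proportional to $f_a$ and is uniform there. Equal masses give a density bounded by $B$.

Distinct sites are at distance at least $c/(bl)$, and sites in distinct blocks are at distance at least $c/b$. Hence there is $\eta\in(0,1)$, independent of $b$ and $l$, such that the Hölder conditions hold on the union of the sites whenever:

- all means lie within $\bar\zeta:=\eta(bl)^{-\alpha}$ of $1/2$;
- the variance is constant on the sites of each block, and its values differ by at most $\eta b^{-\beta}$;
- the hazards vanish, or $D>0$ and they are at most $\bar\lambda:=\eta b^{-\gamma}$.

McShane's extension formula, followed for $\lambda$ by truncation to $[0,1]$, extends these functions to $[0,1]^d$ with the same Hölder constants.

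We let site $a$ produce a Poisson($f_a$) number of observations, independently over sites. Given their total number, and arranged in random order, they are i.i.d. from the specified distribution. If $\sum_af_a\ge4n$, the total is at most $n$ with probability at most $2^ne^{-2n}\le e^{-n}$. Positions within sites carry no information, so we ignore them when comparing laws.

**Survival distributions.** Let $u$ be the uniform law on $[0,1]$. Let $v_1,v_2$ be the signed measures on $[0,1]$ with densities
$$12\big(y-\tfrac12\big),\qquad180\Big(\big(y-\tfrac12\big)^2-\tfrac1{12}\Big).$$
They have mass zero, and $\int(y-\frac12)^i\,dv_j=1_{\{i=j\}}$ for $i,j\in\{1,2\}$. Write $\langle y\rangle$ for the unit mass at $y$. The signed measure
$$e_y=\langle y\rangle-u-\big(y-\tfrac12\big)v_1-\Big(\big(y-\tfrac12\big)^2-\tfrac1{12}\Big)v_2$$
annihilates all polynomials of degree at most two.

Let $J=2\lceil5\log_2n\rceil$ and $\tau=1/(4J)$. For $1\le j\le J$ and $1\le i\le3$ put
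$$t_j=1+4(j-1)\tau,\qquad y_{j,i}=t_j+i\tau.$$
Define
$$F(\theta,\zeta,w)=u+\zeta v_1+(\zeta^2-\theta)v_2+\sum_{j,i}w_{j,i}\,e_{y_{j,i}}.$$
After decreasing $\eta$, independently of $n$, this is a probability measure whenever $|\zeta|\le\eta$, $0\le\theta\le\eta$ and $0\le w_{j,i}\le\eta/J$. Its mean is $\frac12+\zeta$ and its variance is exactly $\frac1{12}-\theta$.

**States of a block.** Assume $D>0$ in this paragraph and in the next two lemmas. Let $H$ be $\kappa$ times Lebesgue measure on $[1,2]$, and let $f=M^{-1/2}$. A *state* $\omega$ of a block consists of:

- numbers $\lambda_1,\dots,\lambda_J\in\{0,\bar\lambda\}$, the hazard being $\lambda_j$ on $(t_j,t_j+\tau)$ and zero elsewhere;
- a set of *marked* sites, each with a mass $f_a\in[f,f+1]$, a shift $\zeta_a\in\{0,\pm\bar\zeta\}$ and a vector $w_a\in[0,\eta/J]^{3J}$.

Let $0\le\theta\le r$, where $r\le\bar\zeta^2$ will be chosen below. A marked site has survival law $F(\theta,\zeta_a,w_a)$. An unmarked site has mass $f$ and law $F(\theta,\zeta,0)$, where $\zeta$ is drawn independently for each such site according to
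$$\mathbf P\{\zeta=\bar\zeta\}=\mathbf P\{\zeta=-\bar\zeta\}=\frac\theta{2\bar\zeta^2},\qquad\mathbf P\{\zeta=0\}=1-\frac\theta{\bar\zeta^2}.\tag{8}$$
Let $Q_{\theta,\omega}$ be the resulting law of the data of the block. For $0\le j\le J$, let $\Omega_j$ be the set of states with at most $j$ marked sites and with $\lambda_{j'}=0$ and $(w_a)_{j',i}=0$ for all $j'>j$.

We call this the *general construction*. In the *simple construction*, $l=1$ and the only site is always marked, with mass 1 and shift 0. There $\Omega_j$ is defined without the restriction on the number of marked sites, and we require only $r\le\eta$.

The next lemma bounds the effect of changing the variance by expectations under states that use later censoring times.

**Lemma 6.2** *Let $\psi$ be a bounded measurable function of the data of a block that vanishes when some site has more than $J$ observations. Put*
$$g(\theta,\omega)=\int\psi\,dQ_{\theta,\omega},\qquad U_j=\sup\{|g(\theta,\omega)|:0\le\theta\le r,\ \omega\in\Omega_j\}.$$
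*For $j\le J-2$, $\omega\in\Omega_j$ and $0\le\theta\le r$,*
$$|\partial_\theta g(\theta,\omega)|\le c\,U_{j+2}/r_*,$$
*where $r_*=J^{-10}\min\{\bar\lambda,\bar\zeta^2\}$ in the general construction and $r_*=J^{-6}\bar\lambda$ in the simple one.*

**Proof** We use Markov's polynomial inequality: on an interval of length $\ell$, a polynomial $p$ of degree at most $J$ satisfies $\sup|p'|\le2J^2\ell^{-1}\sup|p|$.

Fix a site $a$ and let all other sites follow $(\theta,\omega)$. If site $a$ is given mass $x$ and law $P$ of $(T,\delta)$, the expectation of $\psi$ is
$$\Phi_a(x,P)=e^{-x}\sum_{\nu=0}^J\frac{x^\nu}{\nu!}\int\psi_{a,\nu}\,dP^{\otimes\nu}.$$
Here $\psi_{a,\nu}$ is obtained from $\psi$ by integrating out the other sites. The formula extends to signed $P$. We write $\Phi_a'(x,P)[v]$ for the derivative in $P$ in the direction $v$; it is linear in $v$.

The law of $(T,\delta)$ depends linearly on the law of $Y$. There is no censoring before time 1, so we identify a measure on $[0,1]$ with the corresponding measure of uncensored observations.

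The function $g$ is a polynomial in $\theta$. By the product rule, $\partial_\theta g=\sum_ag_a$, where $g_a$ is the derivative obtained by varying $\theta$ at site $a$ only.

*Marked sites.* If $a$ is marked and has observation law $P_a$, then $g_a=-\Phi_a'(f_a,P_a)[v_2]$. We claim that, for every $j\le J-1$ and $\omega\in\Omega_j$,
$$|\Phi_a'(f_a,P_a)[v_2]|\le cJ^6\bar\lambda^{-1}U_{j+1}.\tag{9}$$

Set $\lambda_{j+1}=z\in\{0,\bar\lambda\}$. This changes no observation law, because all survival times in state $\omega$ are at most $t_{j+1}$. Let $\mathcal O_z$ be the resulting linear map from survival laws to observation laws, and write $y_i=y_{j+1,i}$.

For one $i$, give $(w_a)_{j+1,i}$ a value $w\in[0,\eta/J]$. The new state lies in $\Omega_{j+1}$. So the polynomial $w\mapsto\Phi_a(f_a,P_a+w\,\mathcal O_ze_{y_i})$, of degree at most $J$, is bounded by $U_{j+1}$ on $[0,\eta/J]$. Apply Markov's inequality at $w=0$ for each $i$. With $e_*=e_{y_1}-2e_{y_2}+e_{y_3}$ we get
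$$|\Phi_a'(f_a,P_a)[\mathcal O_ze_*]|\le8\eta^{-1}J^3U_{j+1},\qquad z\in\{0,\bar\lambda\}.\tag{10}$$

Now $e_*=\chi-2\tau^2v_2$, where $\chi=\langle y_1\rangle-2\langle y_2\rangle+\langle y_3\rangle$. No censoring occurs between $y_1$ and $y_3$, so the censored parts cancel in $\mathcal O_z\chi$. If $G_0$ is the probability that $C>t_{j+1}$, then
$$\mathcal O_ze_*=G_0e^{-\kappa\tau z}\chi-2\tau^2v_2,$$
as a measure of uncensored observations. With $q=e^{-\kappa\tau\bar\lambda}$ it follows that
$$\mathcal O_{\bar\lambda}e_*-q\,\mathcal O_0e_*=-2\tau^2(1-q)v_2.$$
Since $1-q\ge c\tau\bar\lambda$, (10) implies (9). This settles the simple construction.

*Unmarked sites.* Write $F_\zeta=F(\theta,\zeta,0)$. By (8), $g_a=\Psi(f)$, where
$$\Psi(x)=\frac{\Phi_a(x,F_{\bar\zeta})+\Phi_a(x,F_{-\bar\zeta})-2\Phi_a(x,F_0)}{2\bar\zeta^2}-\mathbf E_\zeta\,\Phi_a'(x,F_\zeta)[v_2].$$
Let $x\in[f,f+1]$. Marking $a$ with mass $x$, shift $\zeta$ and $w_a=0$ gives a state in $\Omega_{j+1}$ with the same function $\Phi_a$. The definition of $U_{j+1}$, and (9) for that state, show that
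$$\Psi^*:=\sup_{[f,f+1]}|\Psi|\le2\bar\zeta^{-2}U_{j+1}+cJ^6\bar\lambda^{-1}U_{j+2}.$$

The function $e^x\Psi(x)$ is a polynomial of degree at most $J$ with constant term zero. Its linear term also vanishes, because
$$F_{\bar\zeta}+F_{-\bar\zeta}-2F_0=2\bar\zeta^2v_2.$$
Write $e^x\Psi(x)=x^2p(x)$. The polynomial $(x-f)^2p(x)$ is bounded by $e^2\Psi^*$ on $[f,f+1]$, and its second derivative at $f$ is $2p(f)$. Two applications of Markov's inequality give
$$|g_a|\le f^2|p(f)|\le2e^2J^4f^2\Psi^*.$$

There are at most $J$ marked sites and at most $M=f^{-2}$ unmarked ones. Summing their contributions proves the lemma. ∎

**Lemma 6.3** *Let $M\le2^dn^2$ and $r=c_1r_*$, with $c_1$ sufficiently small. In either construction, for large $n$, there are a finite mixture of the laws $Q_{0,\omega}$ and a finite mixture of the laws $Q_{r,\omega}$, $\omega\in\Omega_J$, whose $L_1$ distance is at most $2n^{-2}$.*

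**Proof** All observation laws are dominated by Lebesgue measure on $[0,2]\times\{0,1\}$ plus the unit masses at the points $(y_{j,i},1)$. So the $Q_{\theta,\omega}$ have densities with respect to a single Poisson law.

Suppose that the assertion fails. By the separation theorem in $L_1$, there are a function $\varphi$ with $|\varphi|\le1$ and a number $z\in[-1,1]$ such that, for all $\omega\in\Omega_J$,
$$\int\varphi\,dQ_{0,\omega}\le z-n^{-2},\qquad\int\varphi\,dQ_{r,\omega}\ge z+n^{-2}.$$

Let $E$ be the event that every site has at most $J$ observations. All masses are at most 2, so for large $n$
$$Q_{\theta,\omega}(E^c)\le Me^22^{-J}\le n^{-2}/4.$$
For $\psi=(\varphi-z)1_E$ we therefore have $|\psi|\le2$ and
$$g(0,\omega)\le-n^{-2}/2,\qquad g(r,\omega)\ge n^{-2}/2\qquad(\omega\in\Omega_J).$$

In particular, each $g(\cdot,\omega)$ has a zero in $[0,r]$. By Lemma 6.2, $U_j\le cc_1U_{j+2}\le U_{j+2}/4$ for $j\le J-2$ if $c_1$ is small. Iterating gives
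$$n^{-2}/2\le U_0\le2^{-J}U_J\le2n^{-10},$$
a contradiction. ∎

**Proof of Theorem 6.1** *Parts (ii) and (iii).* For $k\in[1,n]$ take
$$b=\lceil(4k)^{1/d}\rceil,\qquad l=\lceil(n/k)^{2/d}\rceil.$$
Then $M\le2^dn^2$, $b^d\le2^{d+2}n$, and the total mass is always at least $b^dM^{1/2}\ge4n$.

Use the two mixtures of Lemma 6.3 independently in all blocks. Together with the shifts (8), this defines two priors on $\mathcal D$. Under the first, $\sigma^2\equiv\frac1{12}$. Under the second, $\sigma^2\equiv\frac1{12}-r$. The two laws of the Poisson data have $L_1$ distance at most $2b^dn^{-2}\to0$. So, for large $n$, every estimator of this constant has mean absolute error at least $r/4$ under one of the priors.

Given any estimator of the function $\sigma^2$, apply it to the first $n$ of the randomly ordered observations and evaluate it at the covariate of the next one. Return zero if there are too few observations. The mean absolute error is at most the maximal $L_1(\mu)$ risk plus $e^{-n}$. Hence the minimax risk over any class that supports both priors is at least $r/4-e^{-n}$.

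For (iii), use the simple construction with $k=n$. All masses are equal, so both priors are supported on $\mathcal D_B$, and $r\ge c\,n^{-s_\gamma}(\log n)^{-6}$.

If $\gamma\le2\alpha$, then $\rho(s_\gamma)=s_\gamma$ and (ii) follows from (iii). Otherwise use the general construction with $k=k(s_\gamma)$. Then $\bar\lambda\ge ck^{-s_\gamma}$ and $\bar\zeta^2\ge c(k/n^2)^{2\alpha/d}$. The equality case of (5) gives $r\ge c\,n^{-\rho(s_\gamma)}(\log n)^{-10}$.

*Part (i).* Take zero hazard and give every site the mass $f_0=4n/(b^dM)$. Independently in each block, choose with probability $1/2$ between the survival law $u$ at all sites and an alternative with variance $\frac1{12}-\theta$. Here $\theta=c_2n^{-\rho(s_\beta)}$.

Suppose that the $\chi^2$ divergence between the two laws of the block data is at most 1. Their total variation distance is then at most $1/2$. Since the blocks are independent, the Bayes error at every point of every site is at least $\theta/4$. Thus $R_n(\mathcal D_B)\ge\theta/4-e^{-n}$, provided the Hölder conditions hold. It remains to choose the alternative.

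If $s_\beta\le2\alpha/d$, take $l=1$, $b=\lceil n^{1/(2\beta+d)}\rceil$ and the law $u-\theta v_2$. The Poisson likelihood ratio gives
$$1+\chi^2=\exp(180f_0\theta^2),\qquad f_0\theta^2\le4c_2^2.$$

If $s_\beta>2\alpha/d$, take $k=k(s_\beta)$, $b=\lceil k^{1/(2\beta+d)}\rceil$ and $l=\lceil(n^2/k)^{1/d}/b\rceil$. Use the laws $u\pm\sqrt\theta\,v_1$, with independent fair signs at the sites. Then
$$1+\chi^2=\cosh(12f_0\theta)^M\le\exp(72Mf_0^2\theta^2),\qquad Mf_0^2\theta^2=\frac{16n^2\theta^2}{b^d(bl)^d}\le16c_2^2.$$
In this case $bl\le3(n^2/k)^{1/d}$, so (5) gives $\sqrt\theta\le\bar\zeta$ for small $c_2$.

In both cases a small $c_2$ ensures $\theta\le\eta b^{-\beta}$ and $\chi^2\le1$. This proves (i). ∎
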